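# Trajectory balance is robust for two players but not for three

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial flow networks (AFlowNets) are game-playing agents trained by enforcing balance constraints. Jiralerspong et al. (2024) proved that, in deterministic two-player zero-sum games, a trajectory balance (TB) constraint holds exactly if and only if the agents are at equilibrium. We extend this characterization to any number of players, arbitrary positive rewards and chance moves. We then determine when it survives approximation, with constants independent of the size of the game. In zero-sum games, the self-play mean of $e^{|\delta|}-1-|\delta|$, where $\delta$ is the TB residual, bounds the KL divergence to equilibrium, and this loss is optimal. For off-policy training with the squared loss, we find the worst-case error to within a factor of $1.45$. It scales as the loss to the power $e^{-\lambda}$, where $e^\lambda$ is the reward for a win. A size-independent bound holds for all deterministic two-player games, but no such bound holds once a third player or chance is added.

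## 1 Introduction

Generative flow networks (GFlowNets; Bengio et al., 2021) learn sequential samplers by penalizing violations of constraints that characterize the target policy. Trajectory balance (TB; Malkin et al., 2022) imposes one constraint per complete trajectory, so that each observed reward informs every preceding decision.

Jiralerspong et al. (2024) introduced expected flow networks (EFlowNets) for stochastic environments and AFlowNets for games. Their main result, Proposition 4, is a TB constraint whose unique solution is the AFlowNet equilibrium. It requires two players, zero-sum log-rewards and deterministic transitions. It also concerns only models whose loss is exactly zero.

A trained model has positive loss, and a game tree can be enormous. We therefore ask whether a small loss implies proximity to equilibrium *uniformly over the depth and branching of the tree*.

Our contributions are the following:

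1. We give a TB characterization for every AFlowNet, including general-sum, multiplayer and stochastic ones (§3.1).
2. We strengthen the zero-sum theorem to sharp inequalities valid at nonzero loss. We identify the optimal loss for self-play, and the worst-case error of off-policy training up to an absolute constant (§3.2).
3. We prove that, counting chance as a player, a size-independent guarantee exists if and only if there are at most two players (§3.3).

## 2 Background

### 2.1 AFlowNets on game trees

**Setting.** A game is a finite tree with root $s_0$ and terminal states $\mathcal X$. Its nonterminal states are partitioned into chance states $\mathcal S_0$ and the players' states $\mathcal S_1,\dots,\mathcal S_n$. A *policy* $P$ assigns to each nonterminal state a full-support distribution over its children. We also write $P$ for the induced distribution on $\mathcal X$, and divergences refer to these distributions.

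The *reference policy* $U$ is uniform at the players' states and equals the transition law at chance states. Let $B_i(s)$ be the product of the branching factors at player $i$'s states strictly before $s$. Given rewards $R_i>0$ and flows $F_i$, put $r_i=B_iR_i$ and $f_i=B_iF_i$. The *expected detailed balance* (EDB) constraints of Jiralerspong et al. then require $P=U$ on $\mathcal S_0$ and

$$
\begin{aligned}
f_i(s)P(s'\mid s)&=U(s'\mid s)f_i(s') && s\in\mathcal S_i,\\
f_i(s)&=\textstyle\sum_{s'}P(s'\mid s)f_i(s') && s\notin\mathcal S_i\cup\mathcal X,\\
f_i(x)&=r_i(x) && x\in\mathcal X.
\end{aligned}\tag{1}
$$

Backward induction gives a unique solution $(P^*,f^*)$, the *equilibrium*. Each $f_i^*(s)$ is a weighted average of values of $r_i$. For two players without chance, (1) gives their product flow identity

$$
f_1(s)f_2(s)=\textstyle\sum_{s'}U(s'\mid s)f_1(s')f_2(s').\tag{2}
$$

**General reference policies.** We allow $U$ to be any policy. If its probabilities are rational, it can be made uniform by duplicating subtrees and splitting each policy's mass equally among the copies. Inserting states with one child makes moves alternate. Neither operation changes the losses or divergences below.

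**Zero-sum games.** We call a game *zero-sum* if $n=2$, $\mathcal S_0=\emptyset$ and $r_1r_2=1$. Put $u=\log r_1$, and let $\sigma=1$ on $\mathcal S_1$ and $\sigma=-1$ on $\mathcal S_2$. The TB residual of a policy $P$ and a scalar $Z>0$ on the trajectory $s_0\to\dots\to s_m=x$ is

$$
\delta_{P,Z}(x)=\log Z+\sum_{k<m}\sigma(s_k)\log\frac{P(s_{k+1}\mid s_k)}{U(s_{k+1}\mid s_k)}-u(x).\tag{3}
$$

The theorem of Jiralerspong et al. says that $\delta_{P,Z}\equiv0$ exactly when $P=P^*$ and $Z=Z^*:=f_1^*(s_0)$. Their games have uniform $U$, alternating moves, and $u\in\{\lambda,0,-\lambda\}$ for a win, draw or loss. We call these *standard games*.

### 2.2 Past approaches to approximate balance

For single-agent GFlowNets, Hu et al. (2026) bound the symmetric KL divergence in terms of the square root of the loss and a worst-case coverage ratio. For KL-regularized zero-sum Markov games, Chen et al. (2026) give guarantees that depend on a concentrability coefficient and polynomially on the horizon.

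With one player and no chance, $|\log r_1|\le\lambda$ implies $P^*(x)/U(x)\le e^{2\lambda}$. With two players, this ratio is unbounded over standard games for every fixed $\lambda>0$ (§4.1). Worst-case coverage ratios therefore cannot give size-independent bounds in games.

## 3 Method: Exact and approximate trajectory balance

All propositions are proved in Appendix A.

### 3.1 Trajectory balance for general AFlowNets

A *model* consists of a policy $P$ equal to $U$ on $\mathcal S_0$, scalars $Z_i>0$, and full-support distributions $Q_i(\cdot\mid s)$ at the nonterminal states outside $\mathcal S_i$. Jiralerspong et al. use such auxiliary distributions in a local objective, and we multiply their local constraints along a trajectory. Define

$$
f_i(s_m)=Z_i\prod_{\substack{k<m\\ s_k\in\mathcal S_i}}\frac{P(s_{k+1}\mid s_k)}{U(s_{k+1}\mid s_k)}
\prod_{\substack{k<m\\ s_k\notin\mathcal S_i}}\frac{Q_i(s_{k+1}\mid s_k)}{P(s_{k+1}\mid s_k)},
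\qquad \delta_i(x)=\log\frac{f_i(x)}{r_i(x)}.\tag{4}
$$

**Proposition 1.** *In any game, the map from models to residuals $(\delta_1,\dots,\delta_n)\in(\mathbb R^{\mathcal X})^n$ is a bijection. The pair $(P,f)$ of a model is the equilibrium for the rewards $r_ie^{\delta_i}$. In particular, exactly one model has all residuals zero, and its policy is $P^*$.*

In a zero-sum game, (2) gives $f_1^*f_2^*\equiv1$. The model with zero residuals then has $Q_1=Q_2=U$ on their domains and $Z_1Z_2=1$. Imposing these relations in (4) gives $\delta_1=-\delta_2=\delta_{P,Z_1}$. This recovers the original theorem, for any $U$.

### 3.2 Sharp bounds for zero-sum games

Write $\delta=\delta_{P,Z}$ and define

$$
\psi(t)=e^{|t|}-1-|t|.
$$

Near zero, $\psi(t)\sim t^2/2$. Let $J(P_1,P_2)=\mathbb E_P[u-\sum_k\sigma(s_k)\log(P/U)(s_{k+1}\mid s_k)]$ be the regularized payoff, where $P_i$ is the restriction of $P$ to $\mathcal S_i$.

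**Proposition 2 (self-play).** *Parts (a) and (b) hold for every zero-sum game and every $(P,Z)$.*

*(a) We have*

$$
\begin{aligned}
\mathrm{KL}(P\|P^*)+\psi(\log(Z/Z^*))&\le\mathbb E_P\,\psi(\delta),\\
\mathrm{KL}(P^*\|P)+\psi(\log(Z/Z^*))&\le\mathbb E_{P^*}\psi(\delta).
\end{aligned}\tag{5}
$$

*(b) The regularized duality gap satisfies*

$$
\sup_{P_1'}J(P_1',P_2)-\inf_{P_2'}J(P_1,P_2')\le2\,\mathbb E_P\,\psi(\delta).
$$

*(c) If $\ell$ is continuous and even, and $\mathrm{KL}(P\|P^*)\le\mathbb E_P\,\ell(\delta)$ for all standard games and all $(P,Z)$, then $\ell\ge\psi$.*

The first bound involves only the agents' own games and needs no assumption on coverage or reward scale. By (c), no constant multiple of the squared loss can replace $\psi$.

**Off-policy training.** We next consider the usual squared loss under an arbitrary training policy $\pi$. The exponent is governed by the residual of $\pi$ itself.

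**Proposition 3 (off-policy).**

*(a) In a zero-sum game, suppose that $|\delta_{\pi,Y}|\le\lambda$ for some $Y,\lambda>0$, and put $K=e^\lambda$. If $|\delta|\le M$ and $\mathbb E_\pi\delta^2\le L$, then*

$$
\mathrm{KL}(P^*\|P)+\psi(\log(Z/Z^*))\le\psi(M)\left(\frac{KL}{M^2}\right)^{1/K}.
$$

*(b) Fix $\lambda,M>0$ and $0<L\le M^2$. Let $W$ be the supremum of $\mathrm{KL}(P^*\|P)$ over standard games with parameter $\lambda$ and pairs $(P,Z)$ with $|\delta|\le M$ and $\mathbb E_U\delta^2\le L$. Then*

$$
\psi(M)\left(\frac L{M^2}\right)^{e^{-\lambda}}\le W\le e^{1/e}\,\psi(M)\left(\frac L{M^2}\right)^{e^{-\lambda}}.
$$

The hypothesis of (a) holds for $\pi=U$ whenever $|u|\le\lambda$. It also holds for an earlier checkpoint whose residual was at most $\lambda$ in absolute value. Letting $M\to\infty$ in (b) shows that the bound on $|\delta|$ cannot be dropped.

### 3.3 Robustness beyond zero-sum games

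Let $\mathcal L=\mathbb E_U\sum_i\delta_i^2$. Call a class of games *robust* if, for all $\lambda,M>0$, there is a function $\omega$ with $\omega(t)\to0$ as $t\to0$ such that

$$
\mathrm{TV}(P,P^*)\le\omega(\mathcal L)
$$

for every game in the class with $|\log r_i|\le\lambda$ and every model with $|\delta_i|\le M$.

**Proposition 4 (two players).** *Consider a two-player game without chance, or a one-player game with chance. If $|\log r_i|\le\lambda$ and $|\delta_i|\le M$, then*

$$
\mathrm{KL}(P^*\|P)\le C(\lambda,M)\,\mathcal L^{\,e^{-4\lambda}/18},
$$

*where $C(\lambda,M)$ does not depend on the tree or on $U$.*

**Proposition 5 (three players).** *Fix $\lambda\ge11$. There are constants $c_0,C>0$ with the following property. For every $N\ge1$, there are a two-player game with chance, of depth at most $3N+1$ and with rewards in $\{(e^\lambda,e^{-\lambda}),(1,1),(e^{-\lambda},e^\lambda)\}$, and a model such that*

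$$
\max_{i,x}|\delta_i(x)|\le C(3/4)^N,\qquad \mathrm{TV}(P,P^*)\ge c_0.
$$

*The same conclusion holds for three-player games without chance, with uniform $U$ and $|\log r_i|\le11$.*

Together with Pinsker's inequality, these results give a complete classification.

**Corollary 6.** *Counting chance as a player, the class of $n$-player games is robust if and only if $n\le2$.*

The residuals in Proposition 5 are small on every trajectory, so changing the training policy does not help. Switching to EDB does not help either. By Proposition 1, the model satisfies all nonterminal EDB constraints exactly.

## 4 Extremal games

### 4.1 Staircases

Fix a positive $c\ne1$, an integer $N$, and $\rho=e^h$, where $h$ is small and has the sign of $1-c$. A *staircase* has $N$ rounds, and its states carry labels $(a,b)$. Round $j=0,\dots,N-1$ starts at $(\rho^j,\rho^j)$.

- Player 1 stops at $(c\rho^j,\rho^j)$ or continues to $(\rho^{j+1},\rho^j)$.
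- Player 2 then stops at $(\rho^{j+1},c\rho^{j+1})$ or continues to $(\rho^{j+1},\rho^{j+1})$.

Let $z$ be the leaf reached if nobody stops. Let $\mu$ be the policy under which the players continue with probabilities

$$
p_1=\frac{1-c}{\rho-c},\qquad p_2=\frac{\rho^{-1}-c}{1-c}.
$$

Both lie in $(0,1)$, and they make $(a,b)$ a martingale. Define a second policy $\nu$ by multiplying each probability of $\mu$ by the factor by which the mover's coordinate changes. At every leaf,

$$
\nu(x)/\mu(x)=ab,\qquad \textstyle\sum_k\sigma(s_k)\log(\nu/\mu)(s_{k+1}\mid s_k)=\log(a/b).
$$

The last quantity is $0$ at $z$ and $\pm\log c$ at every other leaf. Under $\mu$, a round is completed with probability

$$
p=p_1p_2=1-\frac{2h}{1-c}+O(h^2).
$$

**Ascending staircase.** Take $c=1/K<1$, $\varepsilon\in(0,1)$ and $h=(1-1/K)\log(1/\varepsilon)/(2N)$. As $N\to\infty$,

$$
\mu(z)=p^N\to\varepsilon,\qquad \nu(z)=p^Ne^{2hN}\to\varepsilon^{1/K}.\tag{6}
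$$

**Descending staircase.** Take $c=e^M>1$ and $h<0$. A stop in round $j$ has $\log(ab)=M+2hj+O(h)$. As $N\to\infty$, we have $\mu(z)\to0$, and the mean number of completed rounds tends to $p/(1-p)$. Letting $N\to\infty$ and then $h\to0$ gives

$$
\mathrm{KL}(\mu\|\nu)=-\mathbb E_\mu\log(ab)\to(c-1)-M=\psi(M).\tag{7}
$$

### 4.2 An amplifying game

This game has $N$ identical rounds. Put $c=198/10007$. In each round, chance ends the game with rewards $(1,1)$ with probability $1-2c$. Otherwise it selects one of two branches, each with probability $c$.

In the first branch, player 2 may stop with rewards $(49500,1)$. If player 2 continues, player 1 may stop with rewards $(1000,1)$. If both continue, the round is complete. The second branch is the same with the players and their rewards exchanged. Completing all $N$ rounds gives rewards $(100,100)$. The reference policy is uniform at the players' states.

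Suppose the flows at the end of a round are $(t,t)$. By (1), the flows in the first branch are $(\frac{t+1000}2,\,y(t))$ at player 1's state and $(v(t),\,\frac{y(t)+1}2)$ at player 2's state, where

$$
y(t)=\frac{t^2+1000}{t+1000},\qquad v(t)=\frac{t^2+100000}{2(y(t)+1)}.
$$

By symmetry, both flows at the start of the round equal

$$
T(t)=1-2c+c\left(v(t)+\frac{y(t)+1}2\right).
$$

At $t=100$ we have $y=10$, $v=5000$, $y'=19/110$ and $v'=-8400/121$. Hence

$$
T(100)=100,\qquad T'(100)=\frac{198}{10007}\left(\frac{19}{220}-\frac{8400}{121}\right)<-\frac43.\tag{8}
$$

## 5 Related work

**Flow networks and games.** Artman et al. (2026) extend the exact AFlowNet constraints to incomplete information, which we do not treat. Hu et al. (2026) and Brunswic (2026) study what a small loss certifies for single-agent flows. Correspondences between regression losses and divergences, including the one-sided loss $e^t-1-t$, are developed by Hu et al. (2024) and Fawkes & Hartford (2026). Our $\psi$ is the maximum of that loss and its reflection. Chen et al. (2026) allow simultaneous moves and finite samples, so their setting is not contained in ours.

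**Martingale inequalities.** The tools behind Propositions 2 and 3 come from analysis. Martingales that move one coordinate at a time, and their duality with separately convex functions, go back to Burkholder (1984) and Aumann & Hart (1986). Up to a constant, the function $\Phi$ in §A.2 is the restriction to diagonal matrices of a rank-one convex energy studied by Voss et al. (2022) and Astala et al. (2023). Lemma 8 is a martingale analogue of Astala's (1994) area distortion theorem, with the same exponent. The staircases adapt the laminates of Faraco (2003) and Boros et al. (2011). What we add is the identification of TB residuals with this structure, and the resulting sharp bounds for games.

The proof of Proposition 4 uses discrete versions of the reverse Hölder and energy inequalities for BMO martingales (Kazamaki, 1994). We prove all these tools in the forms needed.

## 6 Discussion

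Exact trajectory balance characterizes the equilibrium of every AFlowNet, but a size-independent approximate version exists only for up to two players. In zero-sum games, Propositions 2 and 3 favour self-play with the loss $\psi$. Under uniform play, the best possible exponent is about $0.14$ at $\lambda=2$ and $4.5\times10^{-5}$ at $\lambda=10$.

Our bounds concern population losses. Estimating $\mathbb E_P\psi(\delta)$ from samples requires control of the residual's tails, and we make no claim about optimization or empirical performance. Two quantitative questions remain open. The best exponent for two-player general-sum games lies between $e^{-4\lambda}/18$ and $e^{-\lambda}$, and we have not determined the smallest reward range at which three-player games become unstable.

## References

- C. M. Artman, N. Di, S. Perkins. IFlowNets: Extending generative samplers to learn strategies in incomplete information games. arXiv:2608.05422, 2026.
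- K. Astala. Area distortion of quasiconformal mappings. *Acta Math.*, 1994.
- K. Astala, D. Faraco, A. Guerra, A. Koski, J. Kristensen. The local Burkholder functional, quasiconvexity and geometric function theory. arXiv:2309.03495, 2023.
- R. Aumann, S. Hart. Bi-convexity and bi-martingales. *Israel J. Math.*, 1986.
- E. Bengio, M. Jain, M. Korablyov, D. Precup, Y. Bengio. Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*, 2021.
- N. Boros, L. Székelyhidi Jr., A. Volberg. Laminates meet Burkholder functions. arXiv:1109.4865, 2011.
- L. Brunswic. Universality and convergence of generative flows. arXiv:2610.05490, 2026.
- D. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.*, 1984.
- C. Chen, Y. Zhang, X. Liu, Z. Xie, S. D. Liu, N. Jiang. Offline two-player zero-sum Markov games with KL regularization. arXiv:2605.13025, 2026.
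- D. Faraco. Milton's conjecture on the regularity of solutions to isotropic equations. *Ann. Inst. H. Poincaré C*, 2003.
- J. Fawkes, J. Hartford. $f$-Trajectory balance. arXiv:2605.15417, 2026.
- R. Hu, Y. Zhang, Z. Li, L. Huang. Beyond squared error: Exploring loss design for enhanced training of generative flow networks. arXiv:2410.02596, 2024.
- R. Hu, Y. Chen, Z. Li, L. Huang. Towards understanding the training of GFlowNets: A theoretical perspective. arXiv:2610.13711, 2026.
- M. Jiralerspong, B. Sun, D. Vucetic, T. Zhang, Y. Bengio, G. Gidel, E. S. Whitammer. Expected flow networks in stochastic environments and two-player zero-sum games. *ICLR*, 2024. arXiv:2310.02779.
- N. Kazamaki. *Continuous Exponential Martingales and BMO*. Springer, 1994.
- Malkin et al. Trajectory balance: Improved credit assignment in GFlowNets. *NeurIPS*, 2022.
- J. Voss, R. J. Martin, I.-D. Ghiba, P. Neff. Morrey's conjecture for the planar volumetric-isochoric split: Least rank-one convex energy functions. *J. Nonlinear Sci.*, 2022.

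## A Proofs

### A.1 Proof of Proposition 1

For $s\in\mathcal S_i$, (4) gives the first line of (1). At other nonterminal states it gives $f_i(s)Q_i(s'\mid s)=P(s'\mid s)f_i(s')$, and summing over $s'$ gives the second line. So $(P,f)$ is the equilibrium for the rewards $r_ie^{\delta_i}$. The residuals therefore determine $P$ and $f$, and hence also

$$
Z_i=f_i(s_0),\qquad Q_i(s'\mid s)=P(s'\mid s)f_i(s')/f_i(s).
$$

Conversely, given any functions $\delta_i$, take the equilibrium for $r_ie^{\delta_i}$ and define $Z_i,Q_i$ by these formulas. Each $Q_i(\cdot\mid s)$ sums to one by (1), and (4) telescopes to $f_i$. ∎

### A.2 Proof of Proposition 2

**Lemma 7.** *Let $(\mu,Y)$ and $(\nu,Y')$ be two policy–scalar pairs in a zero-sum game, and let $a_0,b_0>0$ satisfy $a_0/b_0=Y'/Y$. There are positive functions $a,b$ on $\mathcal X$ with*

$$
ab=a_0b_0\,\nu/\mu,\qquad\log(a/b)=\delta_{\nu,Y'}-\delta_{\mu,Y},
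$$

*such that $\mathbb E_\mu\Phi(a,b)\ge\Phi(a_0,b_0)$ for every separately convex $\Phi:(0,\infty)^2\to\mathbb R$.*

*Proof.* Start from $(a_0,b_0)$ at the root. On an edge $s\to s'$, multiply $a$ by $\nu(s'\mid s)/\mu(s'\mid s)$ if $s\in\mathcal S_1$, and multiply $b$ by this ratio if $s\in\mathcal S_2$. The identities follow from this construction and (3). At each step only one coordinate changes, and its conditional mean under $\mu$ is preserved. Apply Jensen's inequality at each step. ∎

**Part (a).** Let $\Phi(a,b)=\psi(\log(a/b))+\log(ab)$. This function is symmetric, and it equals $a/b-1+2\log b$ when $a\ge b$. Thus

$$
\partial_a\Phi=\begin{cases}2/a-b/a^2,&a\le b,\\ 1/b,&a\ge b.\end{cases}
$$

This is continuous and nondecreasing in $a$, since its derivative for $a<b$ is $2(b-a)/a^3$. So $\Phi$ is separately convex. Lemma 7 with $a_0b_0=1$ gives

$$
\mathbb E_\mu\psi(\delta_{\nu,Y'}-\delta_{\mu,Y})-\mathrm{KL}(\mu\|\nu)\ge\psi(\log(Y'/Y)).
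$$

Taking the two pairs to be $(P,Z)$ and $(P^*,Z^*)$, in either order, proves (5).

For later use, apply separate convexity to $(e^{t+d},1)$ and to $(e^t,e^d)$. For any real $t$ and any finitely supported random variable $d$ with $\mathbb Ee^d=1$, this gives

$$
\mathbb E\,\psi(t\pm d)\ge\psi(t)-\mathbb Ed.\tag{9}
$$

**Part (b).** For $P'=(P_1',P_2)$, equation (3) and Jensen's inequality give

$$
J(P')=\log Z-\mathbb E_{P'}\delta-\mathrm{KL}(P'\|P)\le\log Z+\log\mathbb E_Pe^{-\delta}.
$$

Similarly, $J(P_1,P_2')\ge\log Z-\log\mathbb E_Pe^\delta$. Since $\log t\le t-1$, the gap is at most $\mathbb E_P[e^\delta+e^{-\delta}-2]\le2\mathbb E_P\psi(\delta)$.

**Part (c).** On a descending staircase, take $u=0$, $U=\nu$, $P=\mu$ and $Z=1$. Then $P^*=\nu$, and $|\delta|=M$ at every leaf except $z$, where $\delta=0$. The assumed inequality extends from standard games to this one by rational approximation of $U$ (§2.1) and continuity. Hence

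$$
\mathrm{KL}(\mu\|\nu)\le(1-\mu(z))\ell(M)+\mu(z)\ell(0).
$$

By (7), $\psi(M)\le\ell(M)$ for every $M>0$. Evenness and continuity finish the proof. ∎

### A.3 Proof of Proposition 3

**Lemma 8.** *If $K>1$ and $|\delta_{\pi,Y}|\le\log K$, then every $\varphi:\mathcal X\to[0,1]$ satisfies*

$$
\mathbb E_{P^*}\varphi\le(K\,\mathbb E_\pi\varphi)^{1/K}.
$$

*Proof.* Let $q=K/(K-1)$, so that $1/q+1/K=1$. Define $\alpha(t)=t^{2q-1}$ for $0\le t\le1$ and $\alpha(t)=1+(2q-1)(t-1)$ for $t\ge1$. Then $\alpha$ is convex and $C^1$, and $\alpha(t)\le t^{2q-1}$. With $w=\max(a,b)$ and $v=\min(a,b)$, set

$$
\Gamma(a,b)=2\int_0^w\alpha(t)\,dt-\alpha(w)(w-v)
=\begin{cases}w^{2q-1}(v-w/K),&w\le1,\\[2pt] wv-\frac1K+\frac2{K-1}(w-1)(v-1),&w\ge1.\end{cases}
$$

We verify three properties.

*(i) $\Gamma$ is separately concave.* We have $\partial_a\Gamma=\alpha(b)$ for $a\le b$, and $\partial_a\Gamma=\alpha(a)-\alpha'(a)(a-b)$ for $a\ge b$. This is continuous in $a$. For $a>b$ with $a\neq1$, its derivative is $-\alpha''(a)(a-b)\le0$. Symmetry gives concavity in $b$.

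*(ii) $\Gamma\ge(ab-1)_+$ whenever $v\ge w/K$.* This is immediate for $w\le1$. For $w\ge1$,

$$
(w-1)(v-1)\ge\frac{(w-1)(w-K)}K\ge-\frac{(K-1)^2}{4K},
$$

so $\Gamma\ge wv-\frac{K+1}{2K}\ge wv-1$. Moreover, $\Gamma$ is increasing in $v$, and at $v=w/K$ it equals $\frac{K+1}{K(K-1)}(w-1)^2\ge0$.

*(iii) $\Gamma\le(ab)^q/q$.* Young's inequality gives $t-1/K\le t^q/q$. If $w\le1$, apply it with $t=v/w$. If $v\le1\le w$, then $\Gamma\le wv-1/K$, and we apply it with $t=wv$. If $v\ge1$, put $t=\sqrt{wv}$. Then $(w-1)(v-1)\le(t-1)^2$, so

$$
\Gamma(a,b)\le\Gamma(t,t)=2\int_0^t\alpha\le t^{2q}/q.
$$

Now apply Lemma 7 to $-\Gamma$, with the pairs $(\pi,Y)$ and $(P^*,Z^*)$ and with $a_0b_0=d>0$. At every leaf, $|\log(a/b)|\le\log K$, so (ii) applies. Therefore

$$
d\,\mathbb E_{P^*}\varphi=\mathbb E_\pi[ab\,\varphi]
\le\mathbb E_\pi\varphi+\mathbb E_\pi(ab-1)_+
\le\mathbb E_\pi\varphi+\Gamma(a_0,b_0)
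\le\mathbb E_\pi\varphi+\frac{d^q}q.
$$

We may assume $\varphi\not\equiv0$ and choose $d^q=K\mathbb E_\pi\varphi$. The right side is then $d^q$, so $\mathbb E_{P^*}\varphi\le d^{q-1}=(K\mathbb E_\pi\varphi)^{1/K}$. ∎

**Part (a).** The power series of $\psi$ shows that $\psi(t)/t^2$ increases for $t>0$. Thus $\psi(\delta)\le\psi(M)\delta^2/M^2$. Combine the second inequality in (5) with Lemma 8 for $\varphi=\delta^2/M^2$.

**Part (b).** The upper bound follows from (a), because $\delta_{U,1}=-u$ and $K^{1/K}\le e^{1/e}$.

For the lower bound, fix $0<M'<M$ and $0<\varepsilon<L/M^2$. Take an ascending staircase with parameters $K=e^\lambda$ and $\varepsilon$. At its leaf $z$, attach a descending staircase with parameter $M'$. Set $U=\mu$ and $P=\nu$ on both parts, and $Z=1$. Let $u=\log(a/b)\in\{\pm\lambda\}$ at the stopping leaves of the first part, and $u=0$ at all leaves of the second.

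The policy equal to $\nu$ on the first part and $\mu$ on the second has zero residual with $Z=1$, so it is $P^*$. The residual of $(P,1)$ vanishes on the first part and is at most $M'$ in absolute value on the second. By (6), for a long enough first part,

$$
|\delta|<M,\qquad \mathbb E_U\delta^2\le\mu(z)M'^2<L.
$$

By the chain rule, $\mathrm{KL}(P^*\|P)$ equals $\nu(z)$ times the divergence $\mathrm{KL}(\mu\|\nu)$ of the second part. By (6) and (7), it can be made arbitrarily close to $\varepsilon^{1/K}\psi(M')$.

Now fix the tree, $u$, $P$ and $Z$, and perturb $U$ to have rational probabilities. The strict inequalities persist, and $P^*$ changes continuously. By §2.1, the result is equivalent to a standard game. Finally, let $M'\uparrow M$ and $\varepsilon\uparrow L/M^2$. ∎

### A.4 Proof of Proposition 4

A one-player game with chance reduces to the two-player case. Assign the chance states to a second player with $r_2=1$, and take $Z_2=1$ and $Q_2=P$. Then $f_2=f_2^*\equiv1$, so $\delta_2=0$ and the equilibrium is unchanged.

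So assume there are two players and no chance, and put $K=e^\lambda$. Below, $C$ and the constants in $\lesssim$ depend only on $\lambda$ and $M$. We have $f_i^*\in[1/K,K]$, and $|\log f_i|\le\lambda+M$ by Proposition 1. At a state $s$, a prime denotes evaluation at a child, and $\mathbb E_s$ is expectation over $P^*(\cdot\mid s)$. Define

$$
V(s)=\sum_{i=1}^2\mathbb E_s({f_i^*}'-f_i^*)^2.
$$

**Step 1: A change of measure.** By (1), $\mathbb E_s{f_i^*}'=f_i^*$ for the player who is not moving. For the mover, $\mathbb E_s{f_i^*}'=\mathbb E_{U(\cdot\mid s)}({f_i^*}')^2/f_i^*\ge f_i^*$. Hence

$$
\Lambda=4K^2-(f_1^*)^2-(f_2^*)^2\in[2K^2,4K^2]
$$

satisfies $\mathbb E_s\Lambda'\le\Lambda-V$. Summing along a trajectory gives

$$
\mathbb E_{P^*}\textstyle\sum_kV(s_k)\le2K^2.\tag{10}
$$

Let $p=\lceil7K^4\rceil+1\le9K^4$ and $\theta=1/(p-1)$. At $s\in\mathcal S_j$, write $\xi=P^*(s'\mid s)/U(s'\mid s)={f_j^*}'/f_j^*$. Since $\mathbb E_s\xi^{-1}=1$,

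$$
\mathbb E_s[\xi^\theta-1]\le\theta\,\mathbb E_s[\xi-1]=\theta\,\mathbb E_s\frac{(\xi-1)^2}\xi\le\theta K^2V.
$$

The mean value theorem gives $|\xi^\theta-1|\le\theta|\xi-1|/\min(1,\xi)\le\theta K|{f_j^*}'-f_j^*|$. Also, $|\Lambda'-\Lambda|\le2K\sum_i|{f_i^*}'-f_i^*|$. Therefore

$$
\begin{aligned}
\mathbb E_s[\xi^\theta\Lambda']&=\mathbb E_s\Lambda'+\Lambda\,\mathbb E_s[\xi^\theta-1]+\mathbb E_s[(\xi^\theta-1)(\Lambda'-\Lambda)]\\
&\le\Lambda-V+4\theta K^4V+3\theta K^2V\le\Lambda.
\end{aligned}
$$

Iterating and using the range of $\Lambda$ gives $\mathbb E_U(P^*/U)^{1+\theta}\le2$. Since $1+\theta=p/(p-1)$, Hölder's inequality yields

$$
\mathbb E_{P^*}X\le2(\mathbb E_UX^p)^{1/p}\qquad\text{for all }X:\mathcal X\to[0,\infty).\tag{11}
$$

**Step 2: The error in the product flow.** By (2), $m=f_1f_2$ and $m^*=f_1^*f_2^*$ are martingales under $U$. Define the policy

$$
Q(s'\mid s)=U(s'\mid s)\,m^*(s')/m^*(s).
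$$

The terminal ratio $Q(x)/U(x)=m^*(x)/m^*(s_0)$ lies in $[K^{-4},K^4]$. The function $w=m/m^*$ is a martingale under $Q$, bounded above and below by positive constants. Put

$$
H(s)=\mathbb E_{Q(\cdot\mid s)}(w'-w)^2,\qquad A_k=\sum_{j\ge k}H(s_j),
$$

where the sum runs until the trajectory ends. Orthogonality of martingale increments gives

$$
\mathbb E_Q[A_k\mid s_k]\le C,\qquad
\mathbb E_QA_0=\operatorname{Var}_Qw(x)\le\mathbb E_Q(e^{\delta_1+\delta_2}-1)^2\lesssim\mathcal L.
$$

For each integer $l\ge1$, telescoping gives $A_k^l\le l\sum_{j\ge k}H(s_j)A_j^{l-1}$. Conditioning the $j$th term on $s_j$ and inducting on $l$, we obtain

$$
\mathbb E_Q[A_k^l\mid s_k]\le l!\,C^{l-1}\,\mathbb E_Q[A_k\mid s_k].
$$

Thus $\mathbb E_UA_0^p\lesssim\mathcal L$. Since $|\delta_1|\le M$, we also have $\mathbb E_U\psi(\delta_1)^p\lesssim\mathcal L$. By (11),

$$
\mathbb E_{P^*}A_0+\mathbb E_{P^*}\psi(\delta_1)\lesssim\mathcal L^{1/p}.\tag{12}
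$$

**Step 3: The error in the policy.** Put $\Delta_i=\log(f_i/f_i^*)$, $d_i=\Delta_i'-\Delta_i$ and $\eta=d_1+d_2$. All are bounded by constants. At $s\in\mathcal S_j$ we have $P(s'\mid s)/P^*(s'\mid s)=e^{d_j}$. So $\mathbb E_se^{d_j}=1$, and

$$
\kappa(s):=\mathrm{KL}\big(P^*(\cdot\mid s)\,\|\,P(\cdot\mid s)\big)=-\mathbb E_sd_j=\mathbb E_s[e^{d_j}-1-d_j]\gtrsim\mathbb E_sd_j^2.
$$

The ratio $\zeta=Q(s'\mid s)/P^*(s'\mid s)$ equals ${f^*_{3-j}}'/f^*_{3-j}$. It is bounded above and below, and $\mathbb E_s(\zeta-1)^2\lesssim V$. Since $e^\eta=w'/w$, we have $\mathbb E_s\eta^2\lesssim H$ and $\mathbb E_s[\zeta e^\eta]=\mathbb E_s\zeta=1$. Consequently,

$$
|\mathbb E_s\eta|\le\mathbb E_s[\zeta(e^\eta-1-\eta)]+|\mathbb E_s[(1-\zeta)\eta]|\lesssim H+\sqrt{VH}.
$$

If $s\in\mathcal S_1$, then (9) gives $\mathbb E_s\psi(\Delta_1')\ge\psi(\Delta_1)+\kappa$.

If $s\in\mathcal S_2$, write $\Delta_1'=\Delta_1-d_2+\eta$. The function $\psi$ is convex, and its derivative $\dot\psi$ is Lipschitz on bounded sets. Convexity and (9) give

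$$
\mathbb E_s\psi(\Delta_1')\ge\psi(\Delta_1)+\kappa+\mathbb E_s[\dot\psi(\Delta_1-d_2)\,\eta].
$$

The last term has absolute value

$$
\lesssim|\mathbb E_s\eta|+\mathbb E_s|d_2\eta|\lesssim H+\sqrt{VH}+\sqrt{\kappa H}.
$$

By the AM–GM inequality, in both cases

$$
\mathbb E_s\psi(\Delta_1')-\psi(\Delta_1)\ge\kappa/2-C\big(H+\sqrt{VH}\big).
$$

Sum this along a trajectory drawn from $P^*$. The chain rule for KL, the Cauchy–Schwarz inequality and (10) give

$$
\tfrac12\mathrm{KL}(P^*\|P)\le\mathbb E_{P^*}\psi(\delta_1)+C\,\mathbb E_{P^*}A_0+C\sqrt{2K^2\,\mathbb E_{P^*}A_0}.
$$

Since $\mathcal L\le2M^2$ and $2p\le18e^{4\lambda}$, (12) bounds the right side by a constant times $\mathcal L^{e^{-4\lambda}/18}$. ∎

### A.5 Proof of Proposition 5

Take the game of §4.2. By (8), its equilibrium flows between rounds are always $(100,100)$. Choose $\epsilon\in(0,1)$ so that $T'\le-4/3$ and $y'>0$ on $I=[100-\epsilon,100+\epsilon]$. Then $T(I)\supseteq I$. The inverse of $T|_I$ maps $I$ into itself and shrinks the distance to $100$ by a factor of at most $3/4$. Hence there is $t_N\in I$ with

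$$
T^{N-1}(t_N)=100+\epsilon,\qquad|t_N-100|\le\epsilon(3/4)^{N-1}.
$$

By Proposition 1, there is a model whose two residuals equal $\log(t_N/100)$ at the leaves that complete all $N$ rounds, and vanish elsewhere. These residuals are $O((3/4)^N)$. The model is the equilibrium for final rewards $(t_N,t_N)$, so its flows at the end of the first round are $(100+\epsilon,100+\epsilon)$.

Consider the event that, in the first round, chance selects the first branch and player 2 stops. If the flows at the end of that round are $(t,t)$, this event has probability $c/(y(t)+1)$. Therefore

$$
\mathrm{TV}(P,P^*)\ge c_0:=\frac c{y(100)+1}-\frac c{y(100+\epsilon)+1}>0,
$$

and $c_0$ does not depend on $N$.

**Three players without chance.** Give the chance states to a third player with $r_3=1$ and $\delta_3=0$. This player follows $U$ under both $P$ and $P^*$, so the calculation is unchanged. The reference probabilities are rational and can be made uniform as in §2.1. All rewards lie in $[1,49500]\subset[1,e^{11}]$.

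**Wins, draws and losses with chance.** Let $K=e^\lambda>49501$. Every reward pair $(a,b)$ in §4.2 satisfies $a,b\ge1$ and $a+b\le K+1/K$. It therefore lies in the triangle with vertices $(1,1)$, $(K+1/K-1,\,1)$ and $(1,\,K+1/K-1)$. The last two points lie on the segment from $(K,1/K)$ to $(1/K,K)$. So $(a,b)$ is the mean of a lottery over a win, a draw and a loss.

Replace each leaf by a chance state implementing that lottery, omitting outcomes of probability zero. Give every outcome the residuals of the leaf it replaces. By (1), all flows and policies on the original tree are unchanged, for both the equilibrium and the model. The bounds on the residuals and on total variation persist, and the depth is at most $3N+1$. ∎
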